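\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,dsfont,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\def\E{\mathbb{E}} \def\sP{\mathbb{P}} \def\R{\mathbb{R}}
\def\gN{\mathcal{N}} \def\gF{\mathcal{F}}
\def\vmu{{\bm\mu}} \def\vth{{\bm\theta}} \def\vdelta{{\bm\delta}}
\def\vzeta{{\bm\zeta}} \def\vnu{{\bm\nu}} \def\vone{{\bm 1}} \def\vzero{{\bm 0}}
\def\vc{\mathbf{c}} \def\vd{\mathbf{d}} \def\ve{\mathbf{e}} \def\vf{\mathbf{f}}
\def\vg{\mathbf{g}} \def\vh{\mathbf{h}} \def\vm{\mathbf{m}} \def\vr{\mathbf{r}}
\def\vs{\mathbf{s}} \def\vu{\mathbf{u}} \def\vv{\mathbf{v}} \def\vx{{\mathbf{x}}}
\def\vy{\mathbf{y}} \def\vz{\mathbf{z}}
\def\mA{\mathbf{A}} \def\mB{\mathbf{B}} \def\mD{\mathbf{D}} \def\mF{\mathbf{F}}
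\def\mG{\mathbf{G}} \def\mH{\mathbf{H}} \def\mI{\mathbf{I}} \def\mJ{\mathbf{J}}
\def\mK{\mathbf{K}} \def\mL{\mathbf{L}} \def\mP{\mathbf{P}} \def\mQ{\mathbf{Q}}
\def\mS{\mathbf{S}} \def\mT{\mathbf{T}} \def\mU{\mathbf{U}} \def\mV{\mathbf{V}}
\def\mW{\mathbf{W}} \def\mZ{\mathbf{Z}} \def\mGam{{\bm\Gamma}} \def\mPhi{{\bm\Phi}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\Int}{\mathrm{Int}(\Sigma)}

\title{A Short Proof of the Central Limit Theorem for\\ Stochastic Optimization via Self-Repellent Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Doshi and Eun (2024) established a central limit theorem (CLT) for stochastic approximation driven by a self-repellent random walk, with a different covariance in each of three step size regimes. We give a short proof that covers all three. The only limit theorem it imports is the martingale CLT. The proof rests on two observations. First, the Dirichlet form of the base Markov chain is a Lyapunov function for the walk on the whole simplex, which gives the mean square rate of the empirical measure directly. Second, up to negligible terms, the centered position of the walker is a martingale difference minus a linear feedback from the empirical measure. All three covariances can be read off this relation. The argument also uses fewer hypotheses. In particular, it proves that the empirical measure stays away from the boundary of the simplex, which had previously been assumed.
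\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning tasks ask for a minimizer of $\sum_{i\in\gN}\mu_i\ell_i(\vth)$, where the loss $\ell_i$ is held by node $i$ of a finite network $\gN$ and $\vmu=[\mu_i]$ is a probability vector. A token algorithm carries $\vth\in\R^D$ along a random walk $\{X_n\}$ and lets each visited node $i$ move it in a direction $H(\vth,i)$, such as $-\nabla\ell_i(\vth)$. This is a stochastic approximation (SA) scheme for a root of $\vh(\vth)\triangleq\sum_i\mu_iH(\vth,i)$, and its accuracy depends on the walk.

\textbf{Self-Repellent Random Walk.} Let $\mP$ be an ergodic, time-reversible kernel with stationary distribution $\vmu$, and let $\alpha\ge0$. The self-repellent random walk (SRRW) of \citet{doshi} tilts $\mP$ away from nodes that are over-represented in its empirical measure $\vx$:
\begin{equation}\label{eq:kernel}
K_{ij}[\vx]\triangleq\frac{P_{ij}(x_j/\mu_j)^{-\alpha}}{\sum_{l\in\gN}P_{il}(x_l/\mu_l)^{-\alpha}}.
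\end{equation}

\textbf{SRRW Driven Algorithm.} \citet{hu} use this walk as the token. For $n\ge1$, their SA-SRRW algorithm draws $X_n\sim\mK_{X_{n-1},\cdot}[\vx_{n-1}]$ and sets
\begin{equation}\label{eq:alg}
\vx_n=\vx_{n-1}+\gamma_n(\vdelta_{X_n}-\vx_{n-1}),\qquad
\vth_n=\vth_{n-1}+\beta_nH(\vth_{n-1},X_n),
\end{equation}
where $\vdelta_i$ is the $i$th coordinate vector. The step sizes fall into three cases:
\[
\text{(i) }\beta_n=o(\gamma_n),\qquad\text{(ii) }\beta_n=\gamma_n,\qquad\text{(iii) }\gamma_n=o(\beta_n).
\]
Their main result, Theorem 3.3 there and here, is a joint CLT for $(\vth_n,\vx_n)$ in each case. It shows that in case (i) the asymptotic covariance of $\vth_n$ is $O(1/\alpha^2)$.

\textbf{Existing Analysis Approaches.} The original proof obtains $\vx_n\to\vmu$ from the mean-field ODE studied by \citet{doshi} together with general convergence theorems, such as that of \citet{yaji}. It takes case (ii), and the CLT for $\vx_n$, from the CLT of \citet{fort} for controlled Markov noise. For cases (i) and (iii) it solves two layers of iterate-dependent Poisson equations and then follows \citet{mokkadem}. The errors are split into auxiliary sequences, whose almost sure rates come from an iterated logarithm bound \citep{pelletier} and successive refinement.

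\citet{huTT} carry out this program for general two-timescale SA. \citet{wang} give a local version that assumes almost sure convergence and a quadratic expansion of the mean field. For martingale noise, \citet{han} derive functional CLTs from fourth moment bounds, tightness and a martingale problem. These works allow the two iterates to influence each other. We do not aim at that generality, and we use the fact that $\vx_n$ evolves independently of $\vth_n$.

\textbf{Our Contributions.}

\textbf{1.} We prove the full CLT without citing any theorem on SA. The proof needs no mean-field ODE, stationary distribution of $\mK[\vx]$, iterate-dependent Poisson equation, or almost sure rate. The three cases share one argument and differ in a few lines.

\textbf{2.} The first step is the bound $\E\|\vx_n-\vmu\|^2\le C\gamma_n$, valid for all $n$ and $\alpha$. It implies that $\{\vx_n\}$ almost surely stays in a compact subset of the open simplex. \citet{hu} assume this property, and \citet[Remark 4.5]{doshi} leave it as an open problem. We know of no earlier proof. Stability results for other self-repellent samplers appear in \citet{score} and \citet{ding}.

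\textbf{3.} We need $\vh$ to be differentiable only at the limit point, with no second order expansion, and case (iii) needs no extra assumption.

Several of our tools are classical. Identity \eqref{eq:dec} below is the Poisson equation method \citep{bmp}, applied to the fixed kernel $\mP$. Estimates like those of Lemma \ref{lem:linear}, and the reduction to uniform convergence, are standard in SA \citep{fabian,fort}. In case (i) we express the fast iterate through its increments, as \citet{mokkadem} and \citet{hu} do; see also \citet{konda}. The Dirichlet form of the local time is known to govern the invariant measure of other self-repelling processes \citep[see, e.g.,][]{eberle}.

\section{Preliminaries and Model Setup}\label{sec:prelim}

Section \ref{sec:notation} fixes notation and records an identity for the walk. Section \ref{sec:assume} lists the original assumptions and identifies the part of them that the CLT uses.

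\subsection{Basic Notations and Definitions}\label{sec:notation}

Let $N=|\gN|$, and let $\Int$ be the set of positive probability vectors on $\gN$. We write $\mD_\vv$ for the diagonal matrix with diagonal $\vv$, and $\|\cdot\|$ for the Euclidean or spectral norm. A matrix is \emph{Hurwitz} if its spectrum lies in the open left half-plane. The letter $C$ denotes deterministic constants. We call $p_{n,k}\ge0$, $1\le k\le n$, a \emph{Toeplitz array} if its row sums are bounded and $p_{n,k}\to0$ for each fixed $k$. For such an array, $t_k\to0$ implies $\sum_kp_{n,k}t_k\to0$. Sums over $k$ run from $1$ to $n$.

The initial state $(\vth_0,\vx_0,X_0)\in\R^D\times\Int\times\gN$ is arbitrary and fixed, and $\gF_n\triangleq\sigma(X_0,\dots,X_n)$. Each $\gF_n$ is finite, so every $\gF_n$-measurable variable is bounded.

By reversibility, $\mD_\vmu\mP=\mP^T\mD_\vmu$, and $\mP$ has eigenvalues $-1<\lambda_1\le\dots\le\lambda_{N-1}<\lambda_N=1$. Choose right eigenvectors $\vv_i$ and left eigenvectors $\vu_i=\mD_\vmu\vv_i$ with $\vu_i^T\vv_j=\ind{i=j}$, $\vv_N=\vone$ and $\vu_N=\vmu$. Then $\mD_\vmu=\sum_i\vu_i\vu_i^T$ and $\mD_\vmu^{-1}=\sum_i\vv_i\vv_i^T$. The matrix $\mZ\triangleq\sum_{i<N}(1-\lambda_i)^{-1}\vu_i\vv_i^T$ inverts $\mI-\mP^T$ on $\vone^\perp$.

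Both $\vy_n\triangleq\vx_n-\vmu$ and $\vs_n\triangleq\vdelta_{X_n}-\vmu$ lie in $\vone^\perp$. Define
\[
\vm_n\triangleq\mZ\big(\vdelta_{X_n}-\mK[\vx_{n-1}]^T\vdelta_{X_{n-1}}\big),\qquad
\vd_n\triangleq\mZ(\mK[\vx_n]-\mP)^T\vdelta_{X_n}.
\]
The $\vm_n$ are uniformly bounded martingale differences, and $\vd_n$ is the drift due to repellence. Since $\vm_n+\vd_{n-1}=\mZ(\vs_n-\mP^T\vs_{n-1})$, we have
\begin{equation}\label{eq:dec}
\vs_{n-1}=\vm_n+\vd_{n-1}+\mZ(\vs_{n-1}-\vs_n).
\end{equation}

\subsection{SA-SRRW: Assumptions and Discussions}\label{sec:assume}

\textbf{Assumptions:} The setting of \citet{hu} is the following.
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item Each $H(\cdot,i)$ is locally Lipschitz and grows at most linearly.
\item $\gamma_n=(n+1)^{-a}$ and $\beta_n=(n+1)^{-b}$ with $a,b\in(1/2,1]$.
\item The roots of $\vh$ form a nonempty set $\Theta$ that attracts every solution of $\dot\vth=\vh(\vth)$. At each $\vth^*\in\Theta$, the matrix $\nabla\vh(\vth^*)+\frac12\ind{b=1}\mI$ exists and is Hurwitz.
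\item Almost surely, $\{\vth_n\}$ is bounded and $\{\vx_n\}$ lies in a (path-dependent) compact subset of $\Int$.
\end{enumerate}

\textbf{Discussions on Assumptions:} Cases (i), (ii) and (iii) are $a<b$, $a=b$ and $a>b$. The displayed form of (A1) in \citet{hu} says ``continuous'', but their discussion and proofs read it as locally Lipschitz. We adopt that reading. Appendix \ref{app:A1} shows that the CLT is false under continuity alone.

The CLT is conditional on convergence to a root $\vth^*$. Apart from (A2), our proof uses only the following local consequence of (A1) and (A3).
\begin{enumerate}[label=(L)]
\item Each $H(\cdot,i)$ is Lipschitz near $\vth^*$, the function $\vh$ vanishes and is differentiable at $\vth^*$, and $\nabla\vh(\vth^*)+\frac12\ind{b=1}\mI$ is Hurwitz.
\end{enumerate}
In case (iii), \citet{hu} replace (A3) by an assumption (A3$'$). It asks, for every $\vx$, that the average of $H$ under the stationary distribution of $\mK[\vx]$ have a root with the same Hurwitz property. Its instance $\vx=\vmu$, together with (A1), again gives (L).

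\section{Asymptotic Analysis of the SA-SRRW Algorithm}\label{sec:main}

We state the convergence results first, then the CLT, and then explain where its covariances come from. Lemma \ref{lem:walk} and Theorem \ref{thm:as} are proved in Appendix \ref{app:as}, and Theorem \ref{thm:clt} in Appendix \ref{app:clt}.

\textbf{Almost Sure Convergence and CLT:}

\begin{lemma}\label{lem:walk}
Under (A2), there is a constant $C$, depending only on $\mP$, such that $\E\|\vx_n-\vmu\|^2\le C\gamma_n$ for all $n\ge0$ and $\alpha\ge0$. Moreover, $\vx_n\to\vmu$ almost surely.
\end{lemma}

Thus $\{\vx_n\}\cup\{\vmu\}$ is almost surely a compact subset of $\Int$, and the second half of (A4) always holds. The next result is the convergence theorem of \citet{hu}. We include it for completeness, and the proof of the CLT does not use it.

\begin{theorem}\label{thm:as}
Assume (A1)--(A3) and that $\{\vth_n\}$ is almost surely bounded. In all three cases, $\vth_n$ converges almost surely to a point of $\Theta$.
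\end{theorem}

Let $\mH(\vth)\in\R^{N\times D}$ have rows $H(\vth,i)^T$. Put $\mH\triangleq\mH(\vth^*)$ and $\mB\triangleq\alpha(\mI+\mP^T)$, and define
\[
\mJ\triangleq\begin{bmatrix}\mJ_{11}&\mJ_{12}\\ \vzero&\mJ_{22}\end{bmatrix}
\triangleq\begin{bmatrix}\nabla\vh(\vth^*)&-\mH^T\mB\\ \vzero&2\alpha\vmu\vone^T-\mB-\mI\end{bmatrix},
\]
\[
\mU_{22}\triangleq\sum_{i<N}\frac{1+\lambda_i}{1-\lambda_i}\vu_i\vu_i^T,\qquad
\mU\triangleq\begin{bmatrix}\mH^T\\ \mI\end{bmatrix}\mU_{22}\begin{bmatrix}\mH&\mI\end{bmatrix}.
\]

\begin{theorem}[{\citealp[Theorem 3.3]{hu}}]\label{thm:clt}
Let $\alpha\ge0$. Assume (A2), (L) and $\sP(\vth_n\to\vth^*)>0$.

(a) Conditionally on $\{\vth_n\to\vth^*\}$,
\[
\vzeta_n\triangleq\begin{bmatrix}\beta_n^{-1/2}(\vth_n-\vth^*)\\ \gamma_n^{-1/2}(\vx_n-\vmu)\end{bmatrix}
\xrightarrow[n\to\infty]{dist.}N(\vzero,\mV),
\]
where $\mV$ is given by (b) or (c).

(b) In case (ii), $\mV$ is the unique solution of $\mJ\mV+\mV\mJ^T+\ind{b=1}\mV=-\mU$.

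(c) In cases (i) and (iii), $\mV$ is block diagonal, with blocks
\begin{align*}
\mV_\vth&=\int_0^\infty e^{t(\mJ_{11}+\frac12\ind{b=1}\mI)}\,\mU_\vth\,e^{t(\mJ_{11}+\frac12\ind{b=1}\mI)^T}dt,\\
\mV_\vx&=\sum_{i<N}\frac{1}{2\alpha(1+\lambda_i)+2-\ind{a=1}}\cdot\frac{1+\lambda_i}{1-\lambda_i}\vu_i\vu_i^T.
\end{align*}
In case (iii), where $b<1$, we have $\mU_\vth=\mH^T\mU_{22}\mH$. In case (i),
\begin{equation}\label{eq:Utheta}
\mU_\vth=\sum_{i<N}\frac{1}{(1+\alpha(1+\lambda_i))^2}\cdot\frac{1+\lambda_i}{1-\lambda_i}\mH^T\vu_i\vu_i^T\mH.
\end{equation}
\end{theorem}

\textbf{Origin of the Three Covariances:} Near $\vth^*$, the noise that drives $\vth_n$ is $\mH^T\vs_n$. Lemma \ref{lem:feedback} shows that, up to terms that do not affect the limit,
\[
\vs_n\simeq\vm_n-\mB\vy_{n-1}.
\]
In case (iii), $\vy_{n-1}$ is too small to matter on the scale $\sqrt{\beta_n}$, so $\vs_n$ acts like $\vm_n$ and $\alpha$ has no effect. In case (ii), the feedback remains and gives the block $\mJ_{12}$. In case (i), $\vy_{n-1}$ is an average of the $\vs_k$ over a window that is short on the timescale of $\vth_n$, so it can be replaced by $\vs_n$. Then $\vs_n$ acts like $(\mI+\mB)^{-1}\vm_n$. The noise is therefore of order $1/\alpha$, and the covariance \eqref{eq:Utheta} is of order $1/\alpha^2$.

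\section{Conclusion}

The CLT for SA-SRRW follows from a mean square bound for the walk, one feedback relation, and the martingale CLT. The mean square bound uses only that the repellence weight is a positive nonincreasing function of $x_j/\mu_j$. The non-Lipschitz behavior of the kernel near the boundary of the simplex never enters.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}

\bibitem[Bena\"im(1999)]{benaim} M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

\bibitem[Benveniste et~al.(1990)]{bmp} A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem[Ding and Anantharam(2026)]{ding} Q.~Ding and V.~Anantharam. True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. arXiv:2605.30532, 2026.

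\bibitem[Doshi et~al.(2023)]{doshi} V.~Doshi, J.~Hu, and D.~Y. Eun. Self-repellent random walks on general graphs: achieving minimal sampling variance via nonlinear Markov chains. In \emph{ICML}, 2023. arXiv:2305.05097.

\bibitem[Eberle and L\"orler(2025)]{eberle} A.~Eberle and F.~L\"orler. Convergence rates of self-repellent random walks, their local time and Event Chain Monte Carlo. arXiv:2511.23453, 2025.

\bibitem[Fabian(1968)]{fabian} V.~Fabian. On asymptotic normality in stochastic approximation. \emph{Ann. Math. Statist.}, 39:1327--1332, 1968.

\bibitem[Fort(2015)]{fort} G.~Fort. Central limit theorems for stochastic approximation with controlled Markov chain dynamics. \emph{ESAIM Probab. Stat.}, 19:60--80, 2015.

\bibitem[Hall and Heyde(1980)]{hall} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem[Han et~al.(2024)]{han} Y.~Han, X.~Li, J.~Liang, and Z.~Zhang. Decoupled functional central limit theorems for two-time-scale stochastic approximation. arXiv:2412.17070, 2024.

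\bibitem[Hu et~al.(2024a)]{hu} J.~Hu, V.~Doshi, and D.~Y. Eun. Accelerating distributed stochastic optimization via self-repellent random walks. In \emph{ICLR}, 2024. arXiv:2401.09665.

\bibitem[Hu et~al.(2024b)]{huTT} J.~Hu, V.~Doshi, and D.~Y. Eun. Central limit theorem for two-timescale stochastic approximation with Markovian noise: theory and applications. In \emph{AISTATS}, 2024. arXiv:2401.09339.

\bibitem[Hu et~al.(2026)]{score} J.~Hu, L.~Chen, G.~Kim, J.~Choi, B.~Han, and D.~Y. Eun. Score-repellent Monte Carlo: toward efficient non-Markovian sampler with constant memory in general state spaces. In \emph{ICML}, 2026. arXiv:2604.22948.

\bibitem[Konda and Tsitsiklis(2004)]{konda} V.~R. Konda and J.~N. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. \emph{Ann. Appl. Probab.}, 14:796--819, 2004.

\bibitem[Mokkadem and Pelletier(2006)]{mokkadem} A.~Mokkadem and M.~Pelletier. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. \emph{Ann. Appl. Probab.}, 16:1671--1702, 2006.

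\bibitem[Pelletier(1998)]{pelletier} M.~Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. \emph{Stochastic Process. Appl.}, 78:217--244, 1998.

\bibitem[Wang and Zhang(2026)]{wang} S.~Wang and Z.~Zhang. Central limit theorem for two-time-scale approximate distributionally robust RL. arXiv:2605.08417, 2026.

\bibitem[Yaji and Bhatnagar(2020)]{yaji} V.~G. Yaji and S.~Bhatnagar. Stochastic recursive inclusions in two timescales with nonadditive iterate-dependent Markov noise. \emph{Math. Oper. Res.}, 45:1405--1444, 2020.

\end{thebibliography}

\appendix

\section{Discussion on Assumption (A1)}\label{app:A1}

The following example, which no proof depends on, shows that continuity of $H$ is not enough. Take $\alpha=0$, $a=b=1$ and $\gN=\{-1,1\}$, and let $\mP$ keep the current state with probability $3/4$. Write $\vth=(\phi,\psi)$ and start from $\vth_0=(1,0)$, $X_0=1$. With $c=1/\pi$ and a bounded continuous function $q$ chosen below, set
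\[
H(\vth,i)=\big(-(1+ci)\phi,\ -\psi+i\,q(\phi)\big),\qquad\text{so that }\vh(\vth)=-\vth.
\]
Then $\phi_n=\prod_{k=1}^n\frac{k-cX_k}{k+1}$ is positive and tends to $0$ uniformly over paths. As a polynomial in $c$, it has rational coefficients and roots $kX_k$. Since $c$ is transcendental, the value of $\phi_n$ determines $n$ and $X_n$. We may therefore define $q(\phi_n)=(n+1)^{-1/4}X_n$ on all possible values. These values accumulate only at $0$, and each $n$ contributes finitely many, so $q$ has a bounded continuous extension to $\R$ with $q(0)=0$.

The products $X_{k-1}X_k$ are i.i.d.\ with mean $1/2$. Hence, almost surely,
\[
\psi_n=\frac1{n+1}\sum_kk^{-1/4}X_{k-1}X_k\sim\tfrac23n^{-1/4}.
\]
So $H$ is continuous with linear growth, (A2)--(A4) hold and $\vth_n\to\vzero$, yet $\beta_n^{-1/2}\|\vth_n\|\to\infty$.

\section{Proof of Lemma \ref{lem:walk} and Theorem \ref{thm:as}}\label{app:as}

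\subsection{Proof of Lemma \ref{lem:walk}}

All constants in this proof depend only on $\mP$. For $\vx\in\Int$, put $\vf=\mD_\vmu^{-1}(\vx-\vmu)$ and $\omega_j=(1+f_j)^{-\alpha}$. The weight $\omega_j$ is a nonincreasing function of $f_j$, so \eqref{eq:kernel} gives
\begin{equation}\label{eq:cheb}
(\mK[\vx]\vf-\mP\vf)_i=\frac{\sum_{j,l}P_{ij}P_{il}(\omega_j-\omega_l)(f_j-f_l)}{2\sum_lP_{il}\omega_l}\le0.
\end{equation}
This is Chebyshev's association inequality.

Let $\vf_n=\mD_\vmu^{-1}\vy_n$ and $\mS=(\mI-\mP)\mD_\vmu^{-1}=\sum_{i<N}(1-\lambda_i)\vv_i\vv_i^T$. Then $\mathcal E_n\triangleq\vy_n^T\mS\vy_n$ is the Dirichlet form of $\vf_n$. The matrix $\mS$ is positive definite on $\vone^\perp$, so $\|\vy_n\|^2\le C\mathcal E_n$. From $\vy_n=(1-\gamma_n)\vy_{n-1}+\gamma_n\vs_n$ and $\mS\vmu=\vzero$ we get
\[
\mathcal E_n=(1-\gamma_n)^2\mathcal E_{n-1}+2\gamma_n(\vf_{n-1}-\mP\vf_{n-1})_{X_n}+O(\gamma_n^2).
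\]
Consider the bounded sequence $c_n\triangleq\E(\mP\vf_n)_{X_n}$. Conditioning on $\gF_{n-1}$ and using \eqref{eq:cheb} gives $\E(\vf_{n-1})_{X_n}\le c_{n-1}$. Since $\vf_n-\vf_{n-1}=O(\gamma_n)$, we also have $\E(\mP\vf_{n-1})_{X_n}=c_n+O(\gamma_n)$. Therefore
\[
\E\mathcal E_n\le(1-\gamma_n)^2\E\mathcal E_{n-1}+2\gamma_n(c_{n-1}-c_n)+O(\gamma_n^2).
\]
Because $0\le\gamma_n^{-1}-\gamma_{n-1}^{-1}\le1$, we have $(1-\gamma_n)\gamma_{n-1}\le\gamma_n\le\gamma_{n-1}$, and so $(1-\gamma_n)^2\gamma_{n-1}=\gamma_n+O(\gamma_n^2)$. Hence $w_n\triangleq\E\mathcal E_n+2\gamma_nc_n$ satisfies
\[
w_n\le(1-\gamma_n)^2w_{n-1}+C_0\gamma_n^2
\]
for a constant $C_0$, which we take large enough that $w_0\le C_0=C_0\gamma_0$. If $w_{n-1}\le C_0\gamma_{n-1}$, then $w_n\le C_0(1-\gamma_n)\gamma_n+C_0\gamma_n^2=C_0\gamma_n$. By induction $w_n\le C_0\gamma_n$ for all $n$, and so $\E\|\vy_n\|^2\le C\gamma_n$.

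For almost sure convergence, note that
\[
\big|\|\vy_n\|^3-\|\vy_{n-1}\|^3\big|\le C\gamma_n\big(\|\vy_n\|^2+\|\vy_{n-1}\|^2\big).
\]
The right side has expectation $O(\gamma_n^2)$, which is summable. So $\|\vy_n\|$ converges almost surely, and the mean square bound forces the limit to be $0$. \qed

\subsection{Proof of Theorem \ref{thm:as}}

With $\mG_n=\mH(\vth_n)^T$, identity \eqref{eq:dec} gives
\[
H(\vth_{n-1},X_n)-\vh(\vth_{n-1})=\mG_{n-1}\vs_n=\mG_{n-1}\big(\vm_n+(\mZ-\mI)(\vs_{n-1}-\vs_n)+\vd_{n-1}\big).
\]
Almost surely, $\mG_n$ is bounded and $\mG_n-\mG_{n-1}=O(\beta_n)$. The martingale $\sum_n\beta_n\mG_{n-1}\vm_n$ converges because its conditional variances are summable. The series $\sum_n\beta_n\mG_{n-1}(\mZ-\mI)(\vs_{n-1}-\vs_n)$ converges by summation by parts, because $\beta_n\mG_{n-1}$ tends to zero with increments $O(\beta_n^2)$. Finally, $\mG_{n-1}\vd_{n-1}\to\vzero$ by Lemma \ref{lem:walk}.

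Theorem \ref{thm:ode} therefore applies. The limit set of $\{\vth_n\}$ is compact and invariant, so by (A3) it contains a point of the closed set $\Theta$. That point is asymptotically stable, and so it is the only limit point. \qed

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

Put $\ve_n\triangleq\vth_n-\vth^*$ and $\Omega^*\triangleq\{\ve_n\to\vzero\}$. By Lemma \ref{lem:walk} and Egorov's theorem, there are events $E\subset\Omega^*$, with $\sP(E\mid\Omega^*)$ arbitrarily close to $1$, such that
\begin{equation}\label{eq:unif}
\ve_n\to\vzero\quad\text{and}\quad\vy_n\to\vzero\quad\text{uniformly on }E.
\end{equation}
The total variation distance between $\sP(\cdot\mid E)$ and $\sP(\cdot\mid\Omega^*)$ is $1-\sP(E\mid\Omega^*)$. It is thus enough to prove the theorem under $\sP(\cdot\mid E)$ for each such $E$ of positive probability. Fix one, and write $\|Y\|_E\triangleq\E[\|Y\|\mathds 1_E]$. Expectations and martingales refer to $\sP$ unless stated otherwise.

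\subsection{Decomposition of the SA-SRRW Iteration}

\begin{definition}
Let $\epsilon$ be one of the sequences $\beta,\gamma$. A sequence is \emph{$\epsilon$-negligible} if, on $E$, it is a finite sum of sequences of the following types, with $\bm\rho_n,\vnu_n,\bm\xi_n$ adapted:
\begin{enumerate}[label=(N\arabic*),itemsep=0pt,leftmargin=3.5em]
\item $\bm\rho_n$, where $\|\bm\rho_n\|_E=o(\epsilon_n^{1/2})$;
\item $\vnu_{n-1}-\vnu_n$, where $\|\vnu_n\|_E=o(\epsilon_n^{-1/2})$;
\item martingale differences $\bm\xi_n$, where $\E\|\bm\xi_n\|^2\to0$.
\end{enumerate}
We write $\vr_n\simeq_\epsilon\vr_n'$ if $\vr_n-\vr_n'$ is $\epsilon$-negligible, and $\vr_n\simeq\vr_n'$ if this holds for both $\beta$ and $\gamma$.
\end{definition}

These relations can be added and multiplied by constant matrices. Since $a,b\in(1/2,1]$, a term with $\|\bm\rho_n\|_E=O(\beta_n+\gamma_n)$ is of type (N1) for both step sizes. By Lemma \ref{lem:walk}, this includes every term that is $O(\|\vy_{n-1}\|^2)$ uniformly on $E$.

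\begin{lemma}\label{lem:avg}
Let $\mG_n$ be adapted matrices with $\mG_n\to\vzero$ and $\mG_n-\mG_{n-1}=O(\beta_n+\gamma_n)$, uniformly on $E$. Then $\mG_{n-1}\vs_n\simeq\mG_{n-1}\vs_{n-1}\simeq\mG_{n-1}\vd_{n-1}$.
\end{lemma}
\begin{proof}
The identity
\[
\mG_{n-1}(\vs_{n-1}-\vs_n)=(\mG_{n-1}\vs_{n-1}-\mG_n\vs_n)+(\mG_n-\mG_{n-1})\vs_n
\]
has terms of types (N2) and (N1) on the right, which proves the first relation. The same holds with $\mG_n\mZ$ in place of $\mG_n$. By \eqref{eq:dec}, it remains to show $\mG_{n-1}\vm_n\simeq\vzero$. The numbers $\eta_n=\sup_E\|\mG_n\|$ are deterministic and tend to $0$. On $E$, $\mG_{n-1}\vm_n$ equals $\ind{\|\mG_{n-1}\|\le\eta_{n-1}}\mG_{n-1}\vm_n$, which is of type (N3).
\end{proof}

\begin{lemma}[Feedback relation]\label{lem:feedback}
$\vs_n\simeq\vm_n-\mB\vy_{n-1}$.
\end{lemma}
\begin{proof}
By \eqref{eq:dec} and (N2), $\vs_n\simeq\vm_n+\vd_{n-1}$. The kernel $\mK[\cdot]$ is smooth near $\vmu$ and $\mK[\vmu]=\mP$. So, by \eqref{eq:unif}, Lemma \ref{lem:avg} applies to $\mG_n=\mZ(\mK[\vx_n]-\mP)^T$ and gives
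\[
\vd_{n-1}=\mG_{n-1}(\vmu+\vs_{n-1})\simeq\mG_{n-1}\vmu+\mG_{n-1}\vd_{n-1}=\mG_{n-1}\vmu+O(\|\vy_{n-1}\|^2).
\]
For small $\vy\in\vone^\perp$ and $\vf=\mD_\vmu^{-1}\vy$, expanding \eqref{eq:kernel} yields
\[
K_{ij}[\vmu+\vy]-P_{ij}=-\alpha P_{ij}\big(f_j-(\mP\vf)_i\big)+O(\|\vy\|^2).
\]
Multiply by $\mu_i$, sum over $i$, and use $\mD_\vmu\mP=\mP^T\mD_\vmu$. This gives
\[
(\mK[\vmu+\vy]-\mP)^T\vmu=-\alpha\big(\mI-(\mP^T)^2\big)\vy+O(\|\vy\|^2)=-(\mI-\mP^T)\mB\vy+O(\|\vy\|^2).
\]
Since $\mB\vy\in\vone^\perp$, applying $\mZ$ shows that $\mG_{n-1}\vmu\simeq-\mB\vy_{n-1}$.
\end{proof}

Now take $\mG_n=(\mH(\vth_n)-\mH)^T$, so that $H(\vth_{n-1},X_n)=\vh(\vth_{n-1})+\mH^T\vs_n+\mG_{n-1}\vs_n$. By (L) and \eqref{eq:unif}, uniformly on $E$ we have $\mG_n=O(\|\ve_n\|)$, $\mG_n-\mG_{n-1}=O(\beta_n)$ and $\vd_n\to\vzero$. Define
\begin{align*}
\vr_n&\triangleq\mH^T\vs_n+\mG_{n-1}(\vs_n-\vd_{n-1}),\qquad \vr'_n\triangleq\vs_n+\mB\vy_{n-1},\\
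\vg_n&\triangleq\vh(\vth_{n-1})-\mJ_{11}\ve_{n-1}+\mG_{n-1}\vd_{n-1}.
\end{align*}
On $\vone^\perp$ we have $\mJ_{22}=-\mB-\mI$. By Lemmas \ref{lem:avg} and \ref{lem:feedback}, the algorithm \eqref{eq:alg} becomes
\begin{align}
\ve_n&=\ve_{n-1}+\beta_n(\mJ_{11}\ve_{n-1}+\vr_n+\vg_n),&\vr_n&\simeq\mH^T\vs_n,\label{eq:e}\\
\vy_n&=\vy_{n-1}+\gamma_n(\mJ_{22}\vy_{n-1}+\vr'_n),&\vr'_n&\simeq\vm_n.\label{eq:y}
\end{align}
Since $\vh$ is differentiable at $\vth^*$, there are deterministic $t_n\to0$ such that
\begin{equation}\label{eq:g}
\|\vg_n\|\le t_n\|\ve_{n-1}\|\quad\text{on }E.
\end{equation}
Finally, $\mJ_{22}\vmu=-\vmu$ and $\mJ_{22}\vu_i=-(1+\alpha(1+\lambda_i))\vu_i$ for $i<N$. So $\mJ_{22}+\frac12\mI$ is Hurwitz.

\subsection{Linear Recursions and Their Gaussian Limits}

\begin{lemma}\label{lem:linear}
Let $\epsilon_n=(n+1)^{-c}$ with $c\in\{a,b\}$, and let $\tilde\mA\triangleq\mA+\frac12\ind{c=1}\mI$ be Hurwitz. The solution of $\vz_n=\vz_{n-1}+\epsilon_n(\mA\vz_{n-1}+\bm\rho_n)$ is
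\[
\epsilon_n^{-1/2}\vz_n=\mW_{n,0}\vz_0+\sum_k\mW_{n,k}\bm\rho_k,
\]
where the deterministic matrices $\mW_{n,k}$ have the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\mW_{n,0}\to\vzero$, and there is a Toeplitz array $p_{n,k}\le\epsilon_k$ such that, for $1\le k\le n$,
\[
\|\mW_{n,k}\|\le Cp_{n,k}\epsilon_k^{-1/2},\qquad
\|\mW_{n,k}-\mW_{n,k-1}\|\le Cp_{n,k}\epsilon_k^{1/2},\qquad
\|\mW_{n,k}\|^2\le Cp_{n,k}.
\]
\item If $\bm\rho_n\simeq_\epsilon\vzero$, then $\|\sum_k\mW_{n,k}\bm\rho_k\|_E\to0$.
\item For every matrix $\mGam$, the sum $\sum_k\mW_{n,k}\mGam\mW_{n,k}^T$ tends to $\int_0^\infty e^{t\tilde\mA}\mGam e^{t\tilde\mA^T}dt$, which is the unique solution $\mV$ of $\tilde\mA\mV+\mV\tilde\mA^T=-\mGam$.
\end{enumerate}
\end{lemma}
\begin{proof}
The formula holds with $\mW_{n,k}=\epsilon_k^{1/2}\mPhi_{n,k}$, where $\mPhi_{n,k}=\mQ_n\cdots\mQ_{k+1}$, $\mPhi_{n,n}=\mI$, and
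\[
\mQ_k\triangleq(\epsilon_{k-1}/\epsilon_k)^{1/2}(\mI+\epsilon_k\mA)=\mI+\epsilon_k\tilde\mA+o(\epsilon_k).
\]

(a) Let $\mL$ be the positive definite solution of $\tilde\mA^T\mL+\mL\tilde\mA=-\mI$. Then $\mQ_k^T\mL\mQ_k=\mL-\epsilon_k\mI+o(\epsilon_k)$. So there is $\kappa\in(0,1)$ such that, for large $k$, $\mQ_k$ contracts the norm $(\vz^T\mL\vz)^{1/2}$ by the factor $1-\kappa\epsilon_k$. Hence
\[
\|\mPhi_{n,k}\|\le C\prod_{j=k+1}^n(1-\kappa\epsilon_j)\qquad(0\le k\le n).
\]
The product tends to $0$ for fixed $k$. Put $p_{n,k}=\epsilon_k\prod_{j=k+1}^n(1-\kappa\epsilon_j)$. The sum $\kappa\sum_kp_{n,k}$ telescopes and is at most $1$, so this is a Toeplitz array. The first and third bounds follow. The second follows from the first, because $\mW_{n,k-1}=\mW_{n,k}(\epsilon_{k-1}/\epsilon_k)^{1/2}\mQ_k=\mW_{n,k}(\mI+O(\epsilon_k))$.

(b) The three bounds in (a) handle the three types in order. For (N1), use the triangle inequality. For (N2), use $\mW_{n,n}=\epsilon_n^{1/2}\mI$ and
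\[
\sum_k\mW_{n,k}(\vnu_{k-1}-\vnu_k)=\mW_{n,0}\vnu_0-\mW_{n,n}\vnu_n+\sum_k(\mW_{n,k}-\mW_{n,k-1})\vnu_{k-1}.
\]
For (N3), orthogonality gives $\E\|\sum_k\mW_{n,k}\bm\xi_k\|^2\le C\sum_kp_{n,k}\E\|\bm\xi_k\|^2\to0$.

(c) We have $\epsilon_k\mGam=\mV-\mQ_k\mV\mQ_k^T+o(\epsilon_k)$. Multiply by $\mPhi_{n,k}$ on the left and $\mPhi_{n,k}^T$ on the right, and sum over $k$. The main terms telescope to $\mV-\mPhi_{n,0}\mV\mPhi_{n,0}^T$, which tends to $\mV$. The errors sum to $o(1)$ because $\epsilon_k\|\mPhi_{n,k}\|^2\le Cp_{n,k}$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\mT_{n,k}$, $0\le k\le n$, be deterministic matrices such that
\begin{equation}\label{eq:T}
\sum_k\|\mT_{n,k}\|^2\le C,\qquad\tau_n\triangleq\|\mT_{n,0}\|+\sum_k\|\mT_{n,k}-\mT_{n,k-1}\|\to0,
\end{equation}
and $\sum_k\mT_{n,k}\mU_{22}\mT_{n,k}^T\to\mV$. Then $\sum_k\mT_{n,k}\vm_k$ converges in distribution to $N(\vzero,\mV)$ under $\sP(\cdot\mid E)$.
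\end{lemma}
\begin{proof}
Since $\|\mT_{n,k}\|\le\tau_n$, the array $\|\mT_{n,k}\|^2$ is Toeplitz. Let $\mGam_i$ be the covariance matrix of $\mZ\vdelta_Y$ for $Y\sim\mP_{i,\cdot}$. Then
\[
\sum_i\mu_i\mGam_i=\mZ(\mD_\vmu-\mP^T\mD_\vmu\mP)\mZ^T=\sum_{i<N}\frac{1-\lambda_i^2}{(1-\lambda_i)^2}\vu_i\vu_i^T=\mU_{22}.
\]
Almost surely $\mK[\vx_k]\to\mP$, so
\[
\E[\vm_k\vm_k^T\mid\gF_{k-1}]=\mGam_{X_{k-1}}+o(1)=\mU_{22}+\sum_i(\vs_{k-1})_i\mGam_i+o(1).
\]
Each entry of $\sum_k\mT_{n,k}\E[\vm_k\vm_k^T\mid\gF_{k-1}]\mT_{n,k}^T-\mV$ therefore equals $\sum_k\vc_{n,k}^T\vs_{k-1}+o(1)$ almost surely, where $(\vc_{n,k})_i$ is the corresponding entry of $\mT_{n,k}\mGam_i\mT_{n,k}^T$. These vectors satisfy
\[
\|\vc_{n,k}\|\le C\|\mT_{n,k}\|^2,\qquad\sum_k\|\vc_{n,k}-\vc_{n,k-1}\|\le C\tau_n^2.
\]
Substitute \eqref{eq:dec} for $\vs_{k-1}$. The martingale part has variance $O(\tau_n^2)$. The drift part tends to $0$ almost surely because $\vd_k$ does. The last part is $O(\tau_n^2)$ by summation by parts. So the sum of the conditional covariances tends to $\mV$ in probability.

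Let $E'\in\gF_l$ have positive probability. Under $\sP(\cdot\mid E')$, the $\vm_k$ with $k>l$ are still martingale differences, with the same conditional covariances. The first $l$ terms contribute $O(\tau_n)$. So Theorem \ref{thm:mclt} gives the limit $N(\vzero,\mV)$ under $\sP(\cdot\mid E')$. Since the $\gF_l$ generate the $\sigma$-field of the process, $E'$ can be chosen with $\sP(E\triangle E')$ arbitrarily small. The same limit therefore holds under $\sP(\cdot\mid E)$.
\end{proof}

\subsection{Cases (i)--(iii)}

In each case we reduce the inputs of \eqref{eq:e} and \eqref{eq:y} to constant matrices times $\vm_n$, and read off weights $\mT_{n,k}$ for Lemma \ref{lem:gauss}.

\textbf{Case (ii): $\beta_n=\gamma_n$.} By Lemma \ref{lem:feedback}, $\vr_n\simeq\mJ_{12}\vy_{n-1}+\mH^T\vm_n$. So \eqref{eq:e} and \eqref{eq:y} form one recursion with matrix $\mJ$. Apart from $\vg_n$ and negligible terms, its input is $\mF\vm_n$, where $\mF=[\mH\ \ \mI]^T$. The block triangular matrix $\mJ+\frac12\ind{b=1}\mI$ is Hurwitz. Let $\mW_{n,k}$ be the weights of this recursion and put $\mT_{n,k}=\mW_{n,k}\mF$. Since $\mF\mU_{22}\mF^T=\mU$, Lemma \ref{lem:linear}(c) shows that $\sum_k\mT_{n,k}\mU_{22}\mT_{n,k}^T$ tends to the matrix $\mV$ of Theorem \ref{thm:clt}(b).

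\textbf{Case (i): $\beta_n=o(\gamma_n)$.} The update of $\vx_n$ gives
\[
\vs_n-\vy_{n-1}=\frac{\vy_n-\vy_{n-1}}{\gamma_n}
=\Big(\frac{\vy_n}{\gamma_n}-\frac{\vy_{n-1}}{\gamma_{n-1}}\Big)-\Big(\frac1{\gamma_n}-\frac1{\gamma_{n-1}}\Big)\vy_{n-1}.
\]
We use Lemma \ref{lem:walk} and $a<b\le1$. The first term is of type (N2) for $\beta$, because $\E\|\vy_n/\gamma_n\|=O(n^{a/2})=o(n^{b/2})$. The second is of type (N1), because its expected norm is $O(n^{a/2-1})=o(n^{-b/2})$. Thus $\vy_{n-1}\simeq_\beta\vs_n$, and Lemma \ref{lem:feedback} becomes $(\mI+\mB)\vs_n\simeq_\beta\vm_n$. The matrix $\mI+\mB$ has eigenvectors $\vu_i$ with eigenvalues $1+\alpha(1+\lambda_i)\ge1$. Hence $\vr_n\simeq_\beta\mF\vm_n$ with $\mF=\mH^T(\mI+\mB)^{-1}$.

\textbf{Case (iii): $\gamma_n=o(\beta_n)$.} Here $\E\|\vy_{n-1}\|=O(\gamma_n^{1/2})=o(\beta_n^{1/2})$, so $\vy_{n-1}\simeq_\beta\vzero$. By Lemma \ref{lem:feedback}, $\vr_n\simeq_\beta\mF\vm_n$ with $\mF=\mH^T$.

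\textbf{Covariance in cases (i) and (iii).} In both cases $\mF\mU_{22}\mF^T=\mU_\vth$. Let $\mW_{n,k}$ and $\mW'_{n,k}$ be the weights of \eqref{eq:e} and \eqref{eq:y}, and put
\[
\mT_{n,k}=\begin{bmatrix}\mW_{n,k}\mF\\ \mW'_{n,k}\end{bmatrix}.
\]
By Lemma \ref{lem:linear}(c), the diagonal blocks of $\sum_k\mT_{n,k}\mU_{22}\mT_{n,k}^T$ tend to $\mV_\vth$ and $\mV_\vx$. For the latter, the integral is evaluated using $\mJ_{22}\vu_i=-(1+\alpha(1+\lambda_i))\vu_i$.

For the off-diagonal blocks we use Lemma \ref{lem:linear}(a). The weights of the recursion with the smaller step have norm at most $C\min(\beta_k,\gamma_k)^{1/2}$. Those of the other recursion have norm at most $C\bar p_{n,k}\max(\beta_k,\gamma_k)^{-1/2}$, where $\bar p_{n,k}$ is its Toeplitz array. So the off-diagonal blocks have norm at most
\[
C\sum_k\|\mW_{n,k}\|\,\|\mW'_{n,k}\|\le C\sum_k\bar p_{n,k}(k+1)^{-|a-b|/2}\to0.
\]

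\subsection{Completion of the Proof}

In every case, Lemma \ref{lem:linear}(a) gives \eqref{eq:T}. By Lemma \ref{lem:gauss}, $\sum_k\mT_{n,k}\vm_k$ has the required limit $N(\vzero,\mV)$ under $\sP(\cdot\mid E)$. It remains to show that $\Delta_n\triangleq\|\vzeta_n-\sum_k\mT_{n,k}\vm_k\|_E$ tends to $0$.

By Lemma \ref{lem:linear}(a) and (b), the initial condition and the negligible inputs contribute $o(1)$ to $\Delta_n$. Only the input $\vg_n$ is left. Let $p_{n,k}$ be the Toeplitz array of the recursion that contains it. By \eqref{eq:g} and $\beta_{k-1}\le2\beta_k$,
\begin{equation}\label{eq:last}
\Delta_n\le o(1)+C\sum_kp_{n,k}t_k\|\vzeta_{k-1}\|_E\le o(1)\Big(1+\max_{k<n}\|\vzeta_k\|_E\Big).
\end{equation}
The martingale sum is bounded in $L^2$ by \eqref{eq:T}. Hence $\|\vzeta_n\|_E\le C+\frac12\max_{k<n}\|\vzeta_k\|_E$ for all large $n$. Each $\|\vzeta_k\|_E$ is finite, so $\sup_n\|\vzeta_n\|_E<\infty$, and \eqref{eq:last} gives $\Delta_n\to0$. \qed

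\section{Background Theory}\label{app:background}

The first result is the martingale CLT, in the vector form given by the Cram\'er--Wold device.

\begin{theorem}[{\citealp[Corollary 3.1]{hall}}]\label{thm:mclt}
For each $n$, let $Y_{n,1},\dots,Y_{n,n}$ be vector martingale differences for a filtration $\{\gF_k\}$. Suppose that $\|Y_{n,k}\|\le\eta_n$ for constants $\eta_n\to0$, and that $\sum_k\E[Y_{n,k}Y_{n,k}^T\mid\gF_{k-1}]$ tends in probability to a constant matrix $\mV$. Then $\sum_kY_{n,k}$ converges in distribution to $N(\vzero,\mV)$.
\end{theorem}

The second is deterministic and is used only for Theorem \ref{thm:as}.

\begin{theorem}[{\citealp[Proposition 4.1, Corollary 5.4 and Theorem 5.7]{benaim}}]\label{thm:ode}
Let $\vh$ be locally Lipschitz with at most linear growth, and let $\beta_n$ be as in (A2). Suppose that a bounded sequence satisfies $\vth_n=\vth_{n-1}+\beta_n(\vh(\vth_{n-1})+\bm\xi_n+\bm\rho_n)$, where $\sum_n\beta_n\bm\xi_n$ converges and $\bm\rho_n\to\vzero$. Then its set of limit points is compact and invariant under $\dot\vth=\vh(\vth)$. If this set contains an asymptotically stable equilibrium, it contains no other point.
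\end{theorem}

\end{document}
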